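\documentclass[12pt,oneside,reqno]{amsart}
\usepackage{mathrsfs,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\dif}{\mathrm{d}}
\newcommand{\e}{\varepsilon}
\newcommand{\s}{\sigma}
\newcommand{\w}{\omega}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\mC}{\mathbb{C}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\mP}{\mathbb{P}}
\newcommand{\mS}{\mathbb{S}}
\newcommand{\mW}{\mathbb{W}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cY}{\mathcal{Y}}
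\newcommand{\sF}{\mathscr{F}}
\newcommand{\fC}{\mathsf{C}}
\newcommand{\fS}{\mathsf{S}}
\newcommand{\fG}{\mathsf{G}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\allowdisplaybreaks

\begin{document}

\title[Pathwise approximation of nonlinear filtering]{Pathwise approximation of nonlinear filtering for multiscale McKean-Vlasov systems: quadratic variation and L\'evy area}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider a multiscale McKean-Vlasov signal whose fast part is smooth and dissipative and depends on the slow part only through its law. The diffusion coefficients are bounded, and the signal is observed in independent white noise through a bounded smooth sensor. The filter of the slow part and the averaged filter are then continuous functions of the observation path, and we ask along which paths the first converges to the second. We prove that this happens for all such models if and only if the path has quadratic variation $tI$, in the sense of regularization, and its regularized L\'evy area varies slowly with the regularization parameter. More generally, we characterize the continuous paths along which the unnormalized filters of all such models converge. The limit is the averaged filter with an explicit additional Feynman-Kac weight. For the true observations, the approximation by the averaged filter holds almost surely.
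\end{abstract}

\maketitle

\section{Introduction}

Fix $T>0$ and a filtered probability space $(\Omega,\sF,\{\sF_t\}_{t\geq0},\mP)$ satisfying the usual conditions. It carries independent standard Brownian motions $B,W,V$ of dimensions $n,m,l$. For $\e\in(0,1]$ we study the signal
\begin{equation}\label{sys}
\left\{\begin{aligned}
\dif X^\e_t&=b_1(X^\e_t,\mu^\e_t,Z^\e_t)\dif t+\s_1(X^\e_t,\mu^\e_t,Z^\e_t)\dif B_t, &X^\e_0&=X_0,\\
\dif Z^\e_t&=\frac1\e b_2(\mu^\e_t,Z^\e_t)\dif t+\frac1{\sqrt\e}\s_2(\mu^\e_t,Z^\e_t)\dif W_t, &Z^\e_0&=z_0,
\end{aligned}\right.
\end{equation}
on $\mR^n\times\mR^m$, together with the observation
\begin{equation}\label{obs}
Y^\e_t=V_t+\int_0^th(X^\e_s,\mu^\e_s,Z^\e_s)\dif s,\qquad 0\leq t\leq T.
\end{equation}
Here $\mu^\e_t$ is the law of $X^\e_t$ under $\mP$, $X_0$ is bounded and $\sF_0$-measurable, and $z_0$ is deterministic. One would like to replace the filter $\pi^\e_t$ of the slow part by the filter $\bar\pi_t$ of the average equation, run on the same data.

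For coefficients that do not involve the law, this reduction has a long history, see \cite{Ku}. Imkeller, Namachchivaya, Perkowski and Yeong \cite{INPY} obtained the rate $\sqrt\e$. Correlated noises are treated in \cite{BNP}, and block observations of stochastic volatility in \cite{ZZ}. For McKean-Vlasov signals, Qiao and Wei \cite{QW1} proved convergence in $L^p$ when $\s_1$ and $h$ do not depend on the fast part. In \cite{QW2} they introduced the system (\ref{sys})-(\ref{obs}), where both do, and obtained weak convergence; see also \cite{QZ}. In these works the data are sampled from the model, and the convergence holds in law, in probability or in mean.

Both filters, however, make sense for any data. By a theorem of Clark \cite{Cl,CC} they are the values at $y=Y^\e$ of continuous maps $y\mapsto\pi^\e_t[y]$ and $y\mapsto\bar\pi_t[y]$, defined on all continuous paths. This suggests the following question.
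\begin{center}
\emph{For which paths $y$ does $\pi^\e_t[y]$ converge to $\bar\pi_t[y]$, and what other limits occur?}
\end{center}
Since Wiener measure has full support, one might expect convergence for every $y$. This is false when $h$ is allowed to depend on the fast part.

We call a model \emph{admissible} if it satisfies the assumptions of Subsection \ref{ass}. In short, the coefficients are Lipschitz, $\s_1,\s_2$ are bounded, the fast equation is smooth and dissipative, and $h$ is bounded and smooth. We prove two theorems.

$\bullet$ Let $y^\e\to y$ uniformly, with bounded energy at frequencies of order $1/\e$. For every admissible model we find all limit points of $\pi^\e_t[y^\e]$. Each is the averaged filter with an additional Feynman-Kac weight, which pairs the periodogram of the data with the spectral density of the sensor (Theorem \ref{thm1}).

$\bullet$ Let $y$ be any continuous path. Then $\pi^\e_t[y]\to\bar\pi_t[y]$ for all admissible models and all $t$ if and only if, for all $t$ and all $r>0$,
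\begin{equation}\label{white}
Q^\delta_t(y)\longrightarrow tI\quad\text{and}\quad A^{r\delta}_t(y)-A^\delta_t(y)\longrightarrow0\qquad(\delta\to0).
\end{equation}
Here $Q^\delta$ and $A^\delta$ are the quadratic variation and the L\'evy area of $y$ at resolution $\delta$. We also characterize the paths along which all unnormalized filters converge to some limit. One explicit model detects both properties (Theorem \ref{thm2}).

Brownian paths satisfy (\ref{white}). We deduce that, for admissible models, the approximation of \cite{QW2} holds almost surely, on an event that does not depend on the model (Corollary \ref{cor}).

Some comments on related work are in order. The L\'evy area is known to enter filtering when the signal and observation noises are correlated \cite{CDFO,BFLZ}. Here they are independent, and for fixed $\e$ no area is needed. It appears only in the limit, and only if the fast motion is irreversible and $l\geq2$. Section \ref{exam} gives a path with Brownian coordinates and quadratic variation $tI$ along which averaging fails. Coghi, Nilssen, N\"usken and Reich \cite{CNNR} meet area corrections in the opposite situation, where multiscale data are fed to a reduced model.

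The mechanism closest to ours is that of Hairer and Li \cite{HL}. They average equations driven by mollified fractional Brownian motion and obtain a Green-Kubo formula, of which our weight is a pathwise counterpart. Their limit is in law over both the driver and the fast process, while our driver is a single arbitrary path and we also prove a converse. The link between periodogram and quadratic variation goes back to Wiener \cite{W1}, see also \cite{DS}. The quantities $Q^\delta,A^\delta$ belong to the calculus of Russo and Vallois \cite{RV}, and our spectra are a form of Wigner measures \cite{LP}. Our corrector is a perturbed test function in the sense of \cite{Ku}. Its construction uses the particular form of (\ref{sys}), in which $Z^\e$ is a Markov process by itself. We give no rates, and we do not describe the normalized filter of a general model when the energy is unbounded.

Our motivation is that recorded data are smoothed and that their noise level is known only approximately. Clark's theorem is the usual reason for disregarding small imperfections of the data. For a multiscale model this protection is not uniform in $\e$, and our results give the resulting bias.

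Section \ref{pre} contains notations and assumptions, and Section \ref{main} the main results. The two theorems are proved in Sections \ref{pf1} and \ref{pf2}. Section \ref{exam} works out an example, and two computations are deferred to Section \ref{app}.

The letters $C,c$ stand for positive constants that are independent of $\e$ and may vary between occurrences.

\section{Preliminary}\label{pre}

This section fixes notations, introduces the path functionals that we need and states the assumptions.

\subsection{Notations}

We write $|\cdot|$ and $\|\cdot\|$ for the Euclidean norms of vectors and matrices, $A^*$ for the conjugate transpose, $I$ for the identity matrix, and $A:A'=\sum_{j,k}A^{jk}A'^{jk}$. Also $\sinc\w=\w^{-1}\sin\w$. The space $\cP_2(\mR^n)$ of probability measures with $\|\mu\|^2:=\int|x|^2\mu(\dif x)<\infty$ carries the Wasserstein distance $\mW_2$. Test functions $F$ on $\mR^n\times\cP_2(\mR^n)$ are bounded and continuous, and convergence of filters means convergence on each test function.

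Let $\cY$ be the space of continuous $y:[0,T]\to\mR^l$ with $y_0=0$, with the supremum norm. We extend $y$ by $0$ to negative times and by $y_T$ beyond $T$. Put $\Delta_\delta y_s=y_{s+\delta}-y_s$ and $\osc(y,\delta)=\sup_{|s-u|\leq\delta}|y_s-y_u|$.

\subsection{$L$-derivatives}

We denote by $\partial_\mu$ the $L$-derivative, see \cite[Chapter 5]{CD}.

\begin{definition}
A continuous function $f(p,\mu)$ of a Euclidean variable $p$ and of $\mu\in\cP_2(\mR^n)$ is \emph{$L$-regular} if $\partial_\mu f(p,\mu)(u)$ and $\partial_u\partial_\mu f(p,\mu)(u)$ exist and are bounded and jointly continuous.
\end{definition}

Such a function is Lipschitz in $\mu$, uniformly in $p$. If $\mu_s\in\cP_2(\mR^n)$ are the laws of an It\^o process $\dif X_s=b_s\dif s+\s_s\dif B_s$ with $\mE\int_0^T(|b_s|^2+\|\s_s\|^4)\dif s<\infty$, the chain rule of \cite[Chapter 5]{CD} gives
\begin{equation}\label{chain}
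\frac{\dif}{\dif s}f(p,\mu_s)=\mE\Big[\partial_\mu f(p,\mu_s)(X_s)\cdot b_s+\frac12\partial_u\partial_\mu f(p,\mu_s)(X_s):\s_s\s_s^*\Big].
\end{equation}

\subsection{Periodogram, quadratic variation and area}

For $y\in\cY$ and $0\leq s\leq t\leq T$, the \emph{periodogram} is
$$
\cI_{s,t}(y;\xi)=D_{s,t}(y;\xi)D_{s,t}(y;\xi)^*,\qquad D_{s,t}(y;\xi)=\int_s^te^{-i\xi u}\dif y_u,
$$
where the integral is defined by parts. It is a nonnegative Hermitian matrix, and changing the sign of $\xi$ conjugates its entries. For $\phi:\mR\to\mC^{l\times l}$ with $\|\phi\|_\mS:=\sup_\w(1+\w^2)\|\phi(\w)\|<\infty$, set
$$
\Xi^\e_{s,t}(y;\phi)=\frac1{2\pi}\int_\mR\tr\big(\phi(\w)\cI_{s,t}(y;\w/\e)\big)\dif\w,\qquad
\cE^\e_{s,t}(y)=\frac1{2\pi}\int_\mR\frac{|D_{s,t}(y;\w/\e)|^2}{1+\w^2}\dif\w .
$$
The \emph{energy} $\cE^\e_{s,t}(y)$ is finite by Lemma \ref{planch}. We omit the index $s$ when $s=0$. Let $\mS$ be the separable Banach space of continuous $\phi$ for which $\w^2\phi(\w)$ converges as $|\w|\to\infty$, with the norm $\|\cdot\|_\mS$.

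\begin{definition}
Let $\e\to0$ along a sequence. The paths $y^\e\in\cY$ have \emph{spectrum} $\Xi$ if $\Xi^\e_t(y^\e;\phi)$ converges to a finite limit $\Xi_t(\phi)$ for all $t\in[0,T]$ and $\phi\in\mS$.
\end{definition}

The quadratic variation and the L\'evy area at resolution $\delta$ are
$$
Q^\delta_t(y)=\frac1\delta\int_0^t\Delta_\delta y_s(\Delta_\delta y_s)^*\dif s,\qquad
A^\delta_t(y)=\frac1{2\delta}\int_0^t\big(y_s(\Delta_\delta y_s)^*-\Delta_\delta y_s\,y_s^*\big)\dif s .
$$

\subsection{Assumptions}\label{ass}

A model (\ref{sys})-(\ref{obs}) is \emph{admissible} if the following hold.
\begin{itemize}
\item[$(\mathbf H_{b_1,\s_1})$] $b_1,\s_1$ are Lipschitz in $(x,\mu,z)$, and $\s_1$ is bounded.
\item[$(\mathbf H^1_{b_2,\s_2})$] $b_2,\s_2$ are $L$-regular, their first and second derivatives in $z$ exist and are bounded and jointly continuous, and $\s_2$ is bounded.
\item[$(\mathbf H^2_{b_2,\s_2})$] For some $\beta>0$ and all $\mu,z,z'$,
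$$2(z-z')\cdot(b_2(\mu,z)-b_2(\mu,z'))+\|\s_2(\mu,z)-\s_2(\mu,z')\|^2\leq-\beta|z-z'|^2.$$
\item[$(\mathbf H_h)$] $h$ and its derivatives in $(x,z)$ up to order five are bounded and $L$-regular.
\end{itemize}
When we speak of all admissible models, $l$ and $T$ are fixed, while $n,m$, the coefficients and the initial data vary.

\begin{remark}
(i) All coefficients are Lipschitz, so (\ref{sys}) has a unique strong solution. Moreover,
\begin{equation}\label{lyap}
2z\cdot b_2(\mu,z)+\|\s_2(\mu,z)\|^2\leq-\tfrac\beta2|z|^2+C(1+\|\mu\|^2).
\end{equation}

(ii) Unlike \cite{QW2}, we take $h$ smooth and $\s_1,\s_2$ bounded, so that the filters are defined for every continuous path. On the other hand, we need no ellipticity, no derivatives of $b_1,\s_1$ and no lower bound on $\beta$.
\end{remark}

\section{Main results}\label{main}

We first describe the limits along sequences of paths and then turn to a fixed path.

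\subsection{Limits of the pathwise filter}\label{sub31}

For fixed $\mu$, the frozen equation
$$
\dif\zeta_r=b_2(\mu,\zeta_r)\dif r+\s_2(\mu,\zeta_r)\dif W_r
$$
has generator $\cL_0^\mu$, semigroup $P^\mu_r$ and a unique invariant probability measure $\nu^\mu$. Let $\bar b_1,\Sigma,\bar h$ be the integrals of $b_1,\s_1\s_1^*,h$ against $\nu^\mu(\dif z)$, and let $\bar\s_1=\Sigma^{1/2}$. The average equation is
\begin{equation}\label{avg}
\dif\bar X_t=\bar b_1(\bar X_t,\bar\mu_t)\dif t+\bar\s_1(\bar X_t,\bar\mu_t)\dif B_t,\qquad\bar X_0=X_0,
\end{equation}
where $\bar\mu_t$ is the law of $\bar X_t$.

Put $H^\e_s=h(X^\e_s,\mu^\e_s,Z^\e_s)$ and $\bar H_s=\bar h(\bar X_s,\bar\mu_s)$. For a continuous semimartingale $H$ and $y\in\cY$, define $\int_0^tH_s\cdot\dif y_s:=H_t\cdot y_t-\int_0^ty_s\cdot\dif H_s$. Set
\begin{gather*}
\Lambda^\e_t[y]=\exp\Big\{\int_0^tH^\e_s\cdot\dif y_s-\frac12\int_0^t|H^\e_s|^2\dif s\Big\},\\
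\rho^\e_t[y](F)=\mE\big[F(X^\e_t,\mu^\e_t)\Lambda^\e_t[y]\big],\qquad\pi^\e_t[y]=\rho^\e_t[y]/\rho^\e_t[y](1).
\end{gather*}
Define $\bar\Lambda_t[y],\bar\rho_t[y],\bar\pi_t[y]$ in the same way from $\bar H,\bar X,\bar\mu$. By Lemma \ref{wellposed} these filters are well defined and continuous in $y$. At $y=Y^\e$ they are the filter of the slow part and the averaged filter of \cite{QW2}.

Let $(\zeta_r)_{r\in\mR}$ be the stationary frozen process and let $g=h(x,\mu,\cdot)-\bar h(x,\mu)$. Define
\begin{gather*}
\fC(x,\mu,r)=\mE[g(\zeta_r)g(\zeta_0)^*],\qquad\fS(x,\mu,\w)=\int_\mR e^{-i\w r}\fC(x,\mu,r)\dif r,\\
\fG(x,\mu)=\int_0^\infty\frac{\fC(x,\mu,r)-\fC(x,\mu,r)^*}{r}\dif r.
\end{gather*}
The integrals converge because $\fC$ is Lipschitz in $r$ and decays exponentially. The antisymmetric matrix $\fG$ vanishes if $l=1$ or if the frozen process is reversible.

\begin{theorem}\label{thm1}
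Suppose that the model is admissible. Let $\e\to0$ along a sequence, and let $y^\e\to y$ in $\cY$.

(i) If $\cE^\e_T(y^\e)$ is bounded, then a subsequence has a spectrum.

(ii) If $(y^\e)$ has spectrum $\Xi$, then for all $t\in[0,T]$ and all test functions $F$,
\begin{equation}\label{limit}
\rho^\e_t[y^\e](F)\longrightarrow\mE\big[F(\bar X_t,\bar\mu_t)\bar\Lambda_t[y]e^{U_t}\big],
\end{equation}
where $U_t$ is the bounded random variable
\begin{equation}\label{U1}
U_t=\frac12\int_0^t\Xi_{\dif s}\big(\fS(\bar X_s,\bar\mu_s,\cdot)\big)-\frac12\int_0^t\tr\fC(\bar X_s,\bar\mu_s,0)\dif s.
\end{equation}
The first integral is the limit of $\sum_j(\Xi_{t_{j+1}}-\Xi_{t_j})(\fS(\bar X_{t_j},\bar\mu_{t_j},\cdot))$ over partitions of $[0,t]$ with vanishing mesh.

(iii) If $\cE^\e_t(y^\e)\to\infty$, and $\fS(x,\bar\mu_s,\w)\geq c(1+\w^2)^{-1}I$ for some $c>0$ and all $x,s,\w$, then $\rho^\e_t[y^\e](1)\to\infty$.
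\end{theorem}

The proof is given in Section \ref{pf1}.

\subsection{The paths along which the filter converges}

We single out one admissible model, the \emph{test model}. Identify $\mR^m$ with $\mC$ and $\mR^n$ with $\mC^l$. Let $z_0=0$ and
$$
b_1=0,\quad\s_1=0,\quad b_2(z)=(-1+i)z,\quad\s_2=I,\quad g_0(z)=4ze^{-|z|^2}.
$$
Let $h(x,z)=2\re(g_0(z)x)$ for $|x|\leq2$, cut off smoothly outside this ball. With $\mathbf u_j$ the standard basis of $\mC^l$, let $X_0$ be uniform on
$$
E=\{0\}\cup\{\mathbf u_j:j\leq l\}\cup\{\mathbf u_j+\mathbf u_k,\ \mathbf u_j+i\mathbf u_k:j<k\leq l\}.
$$
Here $\bar h=0$, so the averaged filter is uniform on $E$ whatever the data.

\begin{theorem}\label{thm2}
Let $y\in\cY$.

(i) The following are equivalent, each being required for all $t\in[0,T]$.
\begin{itemize}
\item[(a)] In every admissible model, $\rho^\e_t[y]$ converges to a finite measure as $\e\to0$.
\item[(b)] In the test model, $\pi^\e_t[y]$ converges to a measure that charges $x=0$.
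\item[(c)] The limit $\Theta_t=\lim_{L\to\infty}L^{-1}\int_0^L\cI_t(y;\xi)\dif\xi$ exists in $\mC^{l\times l}$.
\item[(d)] There are matrices $Q_t,\alpha_t$ such that, as $\delta\to0$,
$$Q^\delta_t(y)\to Q_t,\qquad A^{r\delta}_t(y)-A^\delta_t(y)\to\alpha_t\log r\quad\text{for all }r>0.$$
\end{itemize}
In this case $\Theta_t=Q_t-i\pi\alpha_t$ is nondecreasing in $t$. In every admissible model, (\ref{limit}) holds for $y^\e=y$ with
\begin{equation}\label{U2}
U_t=\frac12\int_0^t\fC(\bar X_s,\bar\mu_s,0):(\dif Q_s-I\dif s)+\frac12\int_0^t\fG(\bar X_s,\bar\mu_s):\dif\alpha_s .
\end{equation}

(ii) The convergence $\pi^\e_t[y]\to\bar\pi_t[y]$ for all $t$ holds in every admissible model if and only if it holds in the test model, and if and only if $y$ satisfies (\ref{white}). The last condition means that $\Theta_t=tI$ for all $t$.

(iii) Suppose only that $Q^\delta_t(y)\to Q_t$ for all $t$. Then (\ref{limit}) and (\ref{U2}), without the last term, hold for $y^\e=y$ in every admissible model whose matrices $\fC(x,\mu,r)$ are symmetric.
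\end{theorem}

\begin{corollary}\label{cor}
The event that $V$ satisfies (\ref{white}) has probability one. On this event, for every admissible model, every $t\in[0,T]$ and every test function $F$,
$$
\lim_{\e\to0}\big(\pi^\e_t[Y^\e](F)-\bar\pi_t[Y^\e](F)\big)=0.
$$
\end{corollary}

Both statements are proved in Section \ref{pf2}.

\begin{remark}\label{real}
In general the weight survives normalization. Let $U_t=\int_0^tu(s,\bar X_s)\dif s$ with $u$ bounded and continuous, and suppose that the limit (\ref{limit}) equals $c_t\bar\rho_t[y]$ for all $t$. The Markov property at time $t$ gives
$$
\Big(\frac{c_{t+\delta}}{c_t}-1\Big)\bar\rho_{t+\delta}[y](F)=\mE\big[F(\bar X_{t+\delta},\bar\mu_{t+\delta})\bar\Lambda_{t+\delta}[y](e^{U_{t+\delta}-U_t}-1)\big].
$$
The right side is $\delta\bar\rho_t[y](Fu(t,\cdot))+o(\delta)$. Comparing with $F=1$, we see that $u(t,\cdot)$ must be constant on the support of $\bar\mu_t$ for each $t<T$.
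\end{remark}

\section{Proof of Theorem \ref{thm1}}\label{pf1}

The proof has four parts. Subsection \ref{s41} expresses the periodogram through increments and proves (i). Subsection \ref{s42} collects estimates for the signal. In Subsection \ref{s43} we extract a martingale from $\int H^\e\cdot\dif y$ and compute its bracket. Subsection \ref{s44} removes this martingale by a change of measure.

\subsection{Some estimates for the periodogram}\label{s41}

Put $e_r(\w)=\int_0^re^{i\w v}\dif v$, so that $(1+\w^2)|e_r(\w)|^2\leq(2+r)^2$. For a kernel $K:(0,\infty)^2\to\mC^{l\times l}$, define
\begin{gather*}
|K|_*=\iint(2+r)(2+r')\|K(r,r')\|\dif r\dif r',\qquad\hat K(\w)=\iint e_r(-\w)K(r,r')e_{r'}(\w)\dif r\dif r',\\
q^\e_u(y;K)=\frac1\e\iint(\Delta_{\e r}y_u)^*K(r,r')\Delta_{\e r'}y_u\,\dif r\dif r'.
\end{gather*}
If $|K|_*<\infty$, then $\hat K\in\mS$ by the Riemann-Lebesgue lemma. The kernel $K_0=e^{-r-r'}I$ has $\hat K_0=(1+\w^2)^{-1}I$.

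\begin{lemma}\label{planch}
For $y\in\cY$ we have $\cE^\e_{s,t}(y)\leq C\e^{-1}\|y\|_\infty^2$, and $\cE^\e_{s,t}(y)\leq C\e\|\dot y\|_\infty^2$ if $y$ is Lipschitz. If $|K|_*<\infty$, then
\begin{equation}\label{incr}
\frac1\e\int_\mR|\Delta_{\e r}y_u|^2\dif u\leq(2+r)^2\cE^\e_T(y),\qquad\int_0^T|q^\e_u(y;K)|\dif u\leq|K|_*\cE^\e_T(y).
\end{equation}
Moreover, as $\e\to0$, uniformly in $s\leq t$ and in $y$ in compact subsets of $\cY$,
\begin{equation}\label{loc}
\int_s^tq^\e_u(y;K)\dif u=\Xi^\e_{s,t}(y;\hat K)+o(1)=\Xi^\e_t(y;\hat K)-\Xi^\e_s(y;\hat K)+o(1).
\end{equation}
\end{lemma}

\begin{proof}
Let $\tilde y_u=y_{(u\vee s)\wedge t}$. The function $\Delta_{\e r}\tilde y$ is continuous with compact support, and its Fourier transform at $\w/\e$ is $\e e_r(\w)D_{s,t}(y;\w/\e)$. Plancherel's theorem gives
\begin{equation}\label{pl}
\frac1\e\int_\mR\Delta_{\e r'}\tilde y_u(\Delta_{\e r}\tilde y_u)^*\dif u=\frac1{2\pi}\int_\mR e_{r'}(\w)e_r(-\w)\cI_{s,t}(y;\w/\e)\dif\w .
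\end{equation}
In the same way, $\cE^\e_{s,t}(y)=\e^{-1}\int_\mR|\int_0^\infty e^{-r}\Delta_{\e r}\tilde y_u\dif r|^2\dif u$. The energy bounds and (\ref{incr}) follow, and so does $\int_\mR q^\e_u(\tilde y;K)\dif u=\Xi^\e_{s,t}(y;\hat K)$.

The functions $\Delta_{\e r}\tilde y_u$ and $1_{[s,t]}(u)\Delta_{\e r}y_u$ differ only for $u\in[s-\e r,s]\cup[t-\e r,t]$. So the first error in (\ref{loc}) is at most
$$
4\iint(r\vee r')\osc(y,\e(r\vee r'))^2\|K(r,r')\|\dif r\dif r',
$$
which tends to $0$. The second equality follows by additivity of the integral.
\end{proof}

By (\ref{loc}) with $K=K_0$, the energy $\cE^\e_t$ is nondecreasing in $t$ up to $o(1)$, and $\cE^\e_{s,t}=\cE^\e_t-\cE^\e_s+o(1)$. The Cauchy-Schwarz inequality gives, whenever $\|\phi\|_\mS<\infty$,
\begin{equation}\label{cs}
|\Xi^\e_t(y;\phi)-\Xi^\e_t(y';\phi)|\leq\|\phi\|_\mS\,\cE^\e_t(y-y')^{1/2}\big(\cE^\e_t(y)^{1/2}+\cE^\e_t(y')^{1/2}\big).
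\end{equation}
Take for $y'$ the path stopped at $s\leq t$. For a convergent sequence $y^\e$ of bounded energy we get
\begin{equation}\label{equi}
|\Xi^\e_t(y^\e;\phi)-\Xi^\e_s(y^\e;\phi)|\leq C\|\phi\|_\mS\,|\cE^\e_t(y^\e)-\cE^\e_s(y^\e)|^{1/2}+o(1).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm1} (i)]
By Helly's theorem, along a subsequence $\cE^\e_t(y^\e)$ converges for every $t$ to a nondecreasing function. Choose a countable dense set of times containing its discontinuities. Since $\mS$ is separable and $|\Xi^\e_t(y^\e;\phi)|\leq C\|\phi\|_\mS$, along a further subsequence $\Xi^\e_t(y^\e;\phi)$ converges at these times for all $\phi\in\mS$. By (\ref{equi}) it converges at all other times as well.
\end{proof}

\subsection{Some estimates for the system (\ref{sys})}\label{s42}

We set $\mu^\e_s=\mu^\e_T$ for $s>T$, which defines $Z^\e_s$ for all $s\geq0$. Since $\mu^\e$ is deterministic, $Z^\e$ is a Markov process. We denote its transition operators by $P^\e_{s,u}$. Put $\gamma=\beta/4$.

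\begin{lemma}\label{mom}
The laws of $X^\e$ on $C([0,T],\mR^n)$ are tight, and there is $c>0$ such that
$$
\sup_{\e}\sup_{s\geq0}\mE\exp\Big\{c\sup_{u\leq T}|X^\e_u|^2+c|Z^\e_s|^2\Big\}<\infty .
$$
If $w$ is deterministic and $0\leq w\leq c/\e$, then
\begin{equation}\label{expw}
\mE\exp\Big\{\int_0^Tw_s|Z^\e_s|^2\dif s\Big\}\leq\exp\Big\{C\int_0^Tw_s\dif s\Big\}.
\end{equation}
\end{lemma}

\begin{proof}
By (\ref{lyap}), $\mE|Z^\e_s|^2\leq C(1+\sup_{u\leq s}\|\mu^\e_u\|^2)$. Gronwall's inequality for the slow equation then gives $\|\mu^\e_s\|\leq C$. Since $\s_2$ is bounded, (\ref{lyap}) yields $\cL_0^{\mu^\e_s}e^{c|z|^2}\leq C-e^{c|z|^2}$ for small $c$. This proves the bound for $Z^\e$. The bound for $X^\e$ follows, after decreasing $c$, from
$$
\sup_{u\leq T}|X^\e_u|\leq C\Big(1+\int_0^T|Z^\e_s|\dif s+\sup_{u\leq T}\Big|\int_0^u\s_1\dif B\Big|\Big)
$$
and the boundedness of $\s_1$. We also obtain $\mE|X^\e_s-X^\e_u|^4\leq C|s-u|^2$, hence tightness.

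For (\ref{expw}), let $\theta_s=\int_s^Tw_ue^{-\gamma(u-s)/\e}\dif u\leq c/\gamma$. It\^o's formula for $\theta_s|Z^\e_s|^2$ and (\ref{lyap}) give
$$
\int_0^Tw_s|Z^\e_s|^2\dif s\leq\theta_0|z_0|^2+\frac C\e\int_0^T\theta_s\dif s+N_T-\frac\gamma\e\int_0^T\theta_s|Z^\e_s|^2\dif s,
$$
where $N$ is a martingale with $\la N\ra_T\leq C\e^{-1}\int_0^T\theta_s^2|Z^\e_s|^2\dif s$. For small $c$ the right side is at most $C\int_0^Tw_s\dif s+N_T-\frac12\la N\ra_T$.
\end{proof}

Put $\eta(\mu,\mu')=\sup_z(|b_2(\mu,z)-b_2(\mu',z)|+\|\s_2(\mu,z)-\s_2(\mu',z)\|)$. Then $\eta\leq C\mW_2$, and $\eta(\mu^\e_s,\mu^\e_u)\leq C|s-u|$ by (\ref{chain}). Let $Z,Z'$ solve the fast equation with the same $W$ and with deterministic flows $\mu_u,\mu'_u$. It\^o's formula, $(\mathbf H^2_{b_2,\s_2})$ and Young's inequality give
\begin{equation}\label{coup}
\mE|Z_{s+\e r}-Z'_{s+\e r}|^2\leq e^{-2\gamma r}\mE|Z_s-Z'_s|^2+C\int_0^re^{-2\gamma(r-v)}\eta(\mu_{s+\e v},\mu'_{s+\e v})^2\dif v .
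\end{equation}
With constant flows, this gives the existence and uniqueness of $\nu^\mu$. By the Lyapunov bound above, $\nu^\mu$ has Gaussian tails, uniformly for bounded $\|\mu\|$. Comparing with stationary solutions in (\ref{coup}), we also get
\begin{equation}\label{inv}
\mW_2(\nu^\mu,\nu^{\mu'})\leq C\eta(\mu,\mu'),\qquad\mW_2\big(\mathrm{Law}(Z^\e_s),\nu^{\mu^\e_s}\big)\leq C(\e+e^{-\gamma s/\e}).
\end{equation}

We use the following classical fact \cite[Chapter 5]{Fr}. If $k\in C^2(\mR^m)$ has derivatives of polynomial growth, then $P^\e_{s,u}k(z)$ is $C^{1,2}$ in $(s,z)$ and solves the backward Kolmogorov equation. Its first two $z$-derivatives have polynomial growth, uniformly in $\e$ as long as $(u-s)/\e$ is bounded. If $k$ is only $C^1$, with a gradient of polynomial growth, then $P^\e_{s,u}k$ is $C^1$ in $z$.

\begin{lemma}\label{decay}
Let $k\in C^1(\mR^m)$ satisfy $|k(z)|+|\nabla k(z)|\leq1+|z|$. Then
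\begin{gather*}
|P^\e_{s,s+\e r}k(z)-\mE k(Z^\e_{s+\e r})|+|\nabla P^\e_{s,s+\e r}k(z)|\leq Ce^{-\gamma r}(1+|z|),\\
|\mE k(Z^\e_s)-\nu^{\mu^\e_s}(k)|\leq C(\e+e^{-\gamma s/\e}).
\end{gather*}
The first bound also holds for $|P^\mu_rk-\nu^\mu(k)|+|\nabla P^\mu_rk|$, uniformly for bounded $\|\mu\|$.
\end{lemma}

\begin{proof}
We have $|k(z)-k(z')|\leq3(1+|z'|)|z-z'|$. For $|z-z'|\leq1$ this follows from the bound on $\nabla k$, and otherwise from the bound on $k$. Now use the Cauchy-Schwarz inequality with (\ref{coup}) or (\ref{inv}). For the first term, the role of $z'$ is played by $Z^\e_{s+\e r}$, whose second moment is bounded. For the gradient, it is played by the solution started at $z$.
\end{proof}

\begin{lemma}\label{wellposed}
The coefficients of (\ref{avg}) are Lipschitz. The filters of Subsection \ref{sub31} are finite and continuous in $y\in\cY$. Almost surely, $\pi^\e_t[Y^\e]$ is the conditional law of $(X^\e_t,\mu^\e_t)$ given $(Y^\e_s)_{s\leq t}$, and $\bar\pi_t[Y^\e]$ is the averaged filter of \cite{QW2}.
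\end{lemma}

\begin{proof}
For $\bar b_1$, use (\ref{inv}). For $\bar\s_1$, let $(\zeta,\zeta')$ be an optimal coupling of $\nu^\mu$ and $\nu^{\mu'}$. Consider the operators $Av=\s_1^*(x,\mu,\zeta)v$ and $A'v=\s_1^*(x',\mu',\zeta')v$ from $\mR^n$ to $L^2$. The Araki-Yamagami inequality \cite{AY} states that $\|(A^*A)^{1/2}-(A'^*A')^{1/2}\|\leq\sqrt2\|A-A'\|$ in Hilbert-Schmidt norm. Hence $\bar\s_1$ is Lipschitz. It is also bounded, so $\sup_s|\bar X_s|$ has Gaussian tails.

By (\ref{chain}) and (\ref{inv}), $\bar h(x,\bar\mu_s)$ is Lipschitz in $s$, uniformly in $x$. Apply It\^o's formula, after mollifying $\bar h$ in $s$. It shows that $H^\e$, for fixed $\e$, and $\bar H$ are continuous semimartingales with bounded brackets, and that the total variations of their drifts have all exponential moments. Under these conditions the formulas of Subsection \ref{sub31} are continuous in $y$ and are versions of the Kallianpur-Striebel formula; see \cite{CC} or \cite[Chapter 5]{BC}.
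\end{proof}

The next law of large numbers allows weights that concentrate on short intervals, provided these are much longer than $\e$.

\begin{lemma}\label{lln}
Suppose that $\sup_{s\leq T}\mW_2(\mu^\e_s,\mu_s)\to0$ along a sequence $\e\to0$. Let $w^\e$ be deterministic, with $\int_0^T|w^\e_s|\dif s$ bounded and $\e\sup|w^\e|\to0$. If $f(s,x,z)$ is continuous and of polynomial growth, then
$$
\mE\Big|\int_0^Tw^\e_s\big(f(s,X^\e_s,Z^\e_s)-\nu^{\mu_s}(f(s,X^\e_s,\cdot))\big)\dif s\Big|\longrightarrow0 .
$$
\end{lemma}

\begin{proof}
By the moment bounds and the Stone-Weierstrass theorem, we may assume $f=\varphi(s,x)k(z)$ with $\varphi,k$ smooth and compactly supported. Since $\mE|X^\e_s-X^\e_u|\leq C|s-u|^{1/2}$, we may freeze $\varphi(s,X^\e_s)$ on the intervals of a fixed fine partition. It is therefore enough to treat $\varphi=1$.

By (\ref{inv}), the mean of the integral is $o(1)+O(\e\sup|w^\e|)$. By Lemma \ref{decay}, the covariance of $k(Z^\e_s)$ and $k(Z^\e_u)$ is $O(e^{-\gamma|s-u|/\e})$. So the variance of the integral is at most $C\e\sup|w^\e|\int_0^T|w^\e_s|\dif s$, which tends to $0$.
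\end{proof}

\begin{lemma}\label{aver}
We have $\sup_{s\leq T}\mW_2(\mu^\e_s,\bar\mu_s)\to0$. Let $\tilde\mP^\e$ be probability measures that agree with $\mP$ on $\sF_0$, have densities bounded in $L^2(\mP)$, and under which $B$ is an $\{\sF_t\}$-Brownian motion. Then the law of $X^\e$ under $\tilde\mP^\e$ converges to the law of $\bar X$ under $\mP$.
\end{lemma}

\begin{proof}
By Lemma \ref{mom}, every sequence has a subsequence along which $\mu^\e_s$ converges in $\mW_2$, uniformly in $s$, to some flow $\mu_s$. Tightness, moment bounds and convergence in probability pass from $\mP$ to $\tilde\mP^\e$ by the Cauchy-Schwarz inequality.

For $\varphi\in C_c^\infty(\mR^n)$, apply Lemma \ref{lln} to $f=b_1\cdot\nabla\varphi+\frac12\s_1\s_1^*:\nabla^2\varphi$, evaluated at $(x,\mu_s,z)$, with $w^\e$ the indicator of an interval. It shows that every limit law of $X^\e$ under $\tilde\mP^\e$ solves the martingale problem for $\bar b_1(\cdot,\mu_s),\bar\s_1(\cdot,\mu_s)$. This problem is well posed. The case $\tilde\mP^\e=\mP$ and uniqueness for (\ref{avg}) give $\mu=\bar\mu$.
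\end{proof}

\subsection{A corrector depending on the observation path}\label{s43}

The assertions (ii) and (iii) of Theorem \ref{thm1} at time $t$ only involve the interval $[0,t]$. Since $T$ is arbitrary, we take $t=T$. From now on $\e\to0$ along a sequence, $y^\e\to y$ in $\cY$, and $\cE^\e:=\cE^\e_T(y^\e)$, which may be unbounded.

Write $h_s(x,z)=h(x,\mu^\e_s,z)$ and set
$$
\hat h(s,x)=\mE h_s(x,Z^\e_s),\qquad k_s=\cL_0^{\mu^\e_s}h_s+\e\partial_sh_s,\qquad\hat J^\e(y)=\int_0^T\hat h(s,X^\e_s)\cdot\dif y_s .
$$
By $(\mathbf H_h)$ and (\ref{chain}), the functions $k_s,\nabla_xk_s,\nabla_x^2k_s$ satisfy the hypothesis of Lemma \ref{decay} in $z$, up to a constant factor. Since $\partial_s\hat h=\e^{-1}\mE k_s(x,Z^\e_s)$ and $\cL_0^{\mu^\e_s}h_s$ has mean zero under $\nu^{\mu^\e_s}$, we get
$$
|\partial_s\hat h|\leq C(1+\e^{-1}e^{-\gamma s/\e}).
$$
The time integral of this bound is bounded. It\^o's formula and Lemma \ref{mom} therefore give
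\begin{equation}\label{hatJ}
\mE|\hat J^\e(y')|^2\leq C\|y'\|_\infty^2\quad(y'\in\cY),\qquad\sup_\e\mE e^{p|\hat J^\e(y^\e)|}<\infty\quad(p>0).
\end{equation}
Define the $m\times l$ matrices
\begin{align*}
\Psi^\e(s,r,x,z)&=\s_2^*(\mu^\e_s,z)\nabla_zP^\e_{s,s+\e r}k_{s+\e r}(x,\cdot)(z),\\
\Psi(s,r,x,z)&=\s_2^*(\bar\mu_s,z)\nabla_zP^{\bar\mu_s}_r\cL_0^{\bar\mu_s}h(x,\bar\mu_s,\cdot)(z).
\end{align*}
By Lemma \ref{decay}, both are bounded by $Ce^{-\gamma r}(1+|z|)$.

\begin{proposition}\label{dec}
We have $\int_0^TH^\e_s\cdot\dif y^\e_s=\hat J^\e(y^\e)+M^\e_T+N^\e$, where
$$
M^\e_t=-\frac1{\sqrt\e}\int_0^t\Big(\int_0^\infty\Psi^\e(s,r,X^\e_s,Z^\e_s)\Delta_{\e r}y^\e_s\,\dif r\Big)\cdot\dif W_s
$$
and $N^\e\to0$ in $L^2$. For each $p>0$ and all sufficiently small $\e$,
\begin{equation}\label{expM}
\mE e^{p|N^\e|}\leq C_p,\qquad\mE e^{p\la M^\e\ra_T}\leq e^{Cp\cE^\e}.
\end{equation}
\end{proposition}

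\begin{proof}
{\bf Step 1.} We prove the decomposition for fixed $\e$ and any path $y\in\cY$.

First let $y$ be $C^1$ on $[0,T]$, and put
$$
\chi(s,x,z)=\int_s^T\big(P^\e_{s,u}h_u(x,\cdot)(z)-\hat h(u,x)\big)\cdot\dot y_u\dif u .
$$
Then $\chi(T,\cdot,\cdot)=0$, $\chi(0,\cdot,z_0)=0$ and $(\partial_s+\e^{-1}\cL_0^{\mu^\e_s})\chi=-(h_s-\hat h)\cdot\dot y_s$. As $B$ and $W$ are independent, It\^o's formula for $\chi(s,X^\e_s,Z^\e_s)$ yields
\begin{gather}
\int_0^TH^\e_s\cdot\dif y_s=\hat J^\e(y)+\frac1{\sqrt\e}\int_0^T\s_2^*\nabla_z\chi\cdot\dif W_s+N^\e,\label{ito}\\
N^\e=\int_0^T\nabla_x\chi\cdot\dif X^\e_s+\frac12\int_0^T\nabla_x^2\chi:\s_1\s_1^*\,\dif s .\nonumber
\end{gather}
The path is constant after $T$, so the integral defining $\chi$ extends to $[s,\infty)$. We have $\partial_uP^\e_{s,u}h_u=\e^{-1}P^\e_{s,u}k_u$ for $u\neq T$. Integrating by parts against $y_u-y_s$ and putting $u=s+\e r$, we obtain
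\begin{equation}\label{chi}
\chi(s,x,z)=-\int_0^\infty\big(P^\e_{s,s+\e r}k_{s+\e r}(x,\cdot)(z)-\mE k_{s+\e r}(x,Z^\e_{s+\e r})\big)\cdot\Delta_{\e r}y_s\,\dif r .
\end{equation}
This identifies the integral against $W$. Lemma \ref{decay} gives
\begin{equation}\label{chib}
|\nabla_x\chi|+\|\nabla_x^2\chi\|+|\nabla_z\chi|\leq C\sqrt\e\,a_s(1+|z|),\qquad a_s:=\frac1{\sqrt\e}\int_0^\infty e^{-\gamma r}|\Delta_{\e r}y_s|\dif r .
\end{equation}
With $\chi$ defined by (\ref{chi}), every term of (\ref{ito}) is thus a continuous linear map from $\cY$ to $L^2(\mP)$. So (\ref{ito}) holds for all $y\in\cY$.

{\bf Step 2.} We prove the estimates for the paths $y^\e$.

These paths are bounded and equicontinuous, so $\delta_\e:=\sqrt\e\sup_sa_s\to0$. By (\ref{incr}), $\int_0^Ta_s^2\dif s\leq C\cE^\e$.

By (\ref{chib}), the drift part of $N^\e$ is at most $C\delta_\e\int_0^T(1+|X^\e_s|^2+|Z^\e_s|^2)\dif s$. Its martingale part $N'$ has bracket at most $C\delta_\e^2\int_0^T(1+|Z^\e_s|^2)\dif s$. The claims on $N^\e$ follow from Lemma \ref{mom}, Jensen's inequality and the bound $\mE e^{\pm pN'_T}\leq(\mE e^{2p^2\la N'\ra_T})^{1/2}$.

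Finally, $\la M^\e\ra_T\leq C\int_0^Ta_s^2(1+|Z^\e_s|^2)\dif s$. Since $\e\sup_sa_s^2\to0$, (\ref{expw}) applies to $w=Cpa^2$ for small $\e$.
\end{proof}

Define kernels $K_{s,x}$ and, for $\bx\in C([0,T],\mR^n)$, a deterministic functional $\cV^\e$ by
$$
K_{s,x}(r,r')=\int\Psi(s,r,x,z)^*\Psi(s,r',x,z)\nu^{\bar\mu_s}(\dif z),\qquad\cV^\e(\bx)=\int_0^Tq^\e_s(y^\e;K_{s,\bx_s})\dif s .
$$
Then $\|K_{s,x}(r,r')\|\leq Ce^{-\gamma(r+r')}$, and $0\leq\cV^\e\leq C\cE^\e$ by (\ref{incr}). We show in the Appendix that
\begin{equation}\label{KS}
\hat K_{s,x}=\fS(x,\bar\mu_s,\cdot).
\end{equation}

\begin{proposition}\label{brack}
The kernel $K_{s,x}(r,r')$ is continuous in all its variables, and
$$
\mE|\la M^\e\ra_T-\cV^\e(X^\e)|=o(1+\cE^\e).
$$
\end{proposition}

\begin{proof}
We have
$$
|k_u(x,z)-\cL_0^{\bar\mu_s}h(x,\bar\mu_s,z)|\leq C(1+|z|)\big(\e+\mW_2(\mu^\e_u,\bar\mu_s)\big).
$$
Together with (\ref{coup}) and Lemma \ref{aver}, this shows that $P^\e_{s,s+\e r}k_{s+\e r}$ converges locally uniformly in $(s,r,x,z)$ to the continuous function $P_r^{\bar\mu_s}\cL_0^{\bar\mu_s}h$. The second $z$-derivatives of all these functions are locally bounded, uniformly in $\e$. Their gradients are therefore uniformly approximated by difference quotients on compact sets. Hence $\Psi$ is continuous and $\Psi^\e\to\Psi$ locally uniformly. The continuity of $K$ now follows from (\ref{inv}).

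We may write $\la M^\e\ra_T/(1+\cE^\e)$ as
$$
\sum_{j,j'}\iint\Big(\int_0^T\big[\Psi^\e(s,r,X^\e_s,Z^\e_s)^*\Psi^\e(s,r',X^\e_s,Z^\e_s)\big]^{jj'}w^\e_s\dif s\Big)\dif r\dif r',
$$
where $w^\e_s=(\Delta_{\e r}y^\e_s)^j(\Delta_{\e r'}y^\e_s)^{j'}/(\e(1+\cE^\e))$. By (\ref{incr}), $\int_0^T|w^\e_s|\dif s\leq(2+r)(2+r')$. By equicontinuity, $\e\sup|w^\e|\to0$ for fixed $r,r'$. In the inner integral we can thus replace $\Psi^\e$ by $\Psi$, using the moment bounds, and then apply Lemma \ref{lln}. The errors tend to $0$ in $L^1(\mP)$, and their norms are at most $C(2+r)(2+r')e^{-\gamma(r+r')}$. Dominated convergence in $(r,r')$ finishes the proof.
\end{proof}

\subsection{Convergence of the unnormalized filter}\label{s44}

Let $\bx^\e\to\bx$ uniformly, and let $\Pi=\{t_j\}$ be a partition of $[0,T]$. By the first bound in (\ref{incr}), the continuity and exponential decay of $K$, and dominated convergence,
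\begin{equation}\label{riem}
\limsup_{\e\to0}\frac1{1+\cE^\e}\Big|\cV^\e(\bx^\e)-\sum_j\int_{t_j}^{t_{j+1}}q^\e_s(y^\e;K_{t_j,\bx_{t_j}})\dif s\Big|\leq\varrho(\Pi,\bx),
\end{equation}
where $\varrho(\Pi,\bx)\to0$ with the mesh of $\Pi$.

\begin{proof}[Proof of Theorem \ref{thm1} (ii)]
A sequence with a spectrum has bounded energy. By (\ref{loc}) and (\ref{KS}), the sum in (\ref{riem}) converges to
$$
\sum_j(\Xi_{t_{j+1}}-\Xi_{t_j})\big(\fS(\bx_{t_j},\bar\mu_{t_j},\cdot)\big).
$$
By (\ref{riem}), these Riemann sums satisfy the Cauchy criterion as the mesh vanishes. Their limit $\cV(\bx)$ is bounded, and $\cV^\e(\bx^\e)\to\cV(\bx)$ whenever $\bx^\e\to\bx$.

By (\ref{expM}), for small $\e$ the formula $\dif\tilde\mP^\e=\exp\{M^\e_T-\frac12\la M^\e\ra_T\}\dif\mP$ defines probability measures with densities bounded in $L^2(\mP)$. As $M^\e$ is an integral against $W$, Girsanov's theorem shows that they satisfy the hypotheses of Lemma \ref{aver}. By Proposition \ref{dec},
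$$
\rho^\e_T[y^\e](F)=\tilde\mE^\e\Big[F(X^\e_T,\mu^\e_T)\exp\Big\{\hat J^\e(y^\e)+N^\e+\frac12\la M^\e\ra_T-\frac12\int_0^T|H^\e_s|^2\dif s\Big\}\Big].
$$
The integrand is bounded in $L^2(\tilde\mP^\e)$ by (\ref{hatJ}) and (\ref{expM}). It remains to find its limit in law.

By Propositions \ref{dec} and \ref{brack} and Lemma \ref{lln}, the three variables
$$
N^\e,\qquad\la M^\e\ra_T-\cV^\e(X^\e),\qquad\int_0^T\big(|H^\e_s|^2-|\bar h(X^\e_s,\bar\mu_s)|^2-\tr\fC(X^\e_s,\bar\mu_s,0)\big)\dif s
$$
tend to $0$ in probability under $\mP$, hence under $\tilde\mP^\e$. By (\ref{inv}), $\hat h(s,x)\to\bar h(x,\bar\mu_s)$ uniformly in $x$ for each $s>0$. So for a $C^1$ path $y'$,
$$
\hat J^\e(y')-\int_0^T\bar h(X^\e_s,\bar\mu_s)\cdot\dot y'_s\dif s\longrightarrow0 .
$$
Furthermore, $\tilde\mE^\e|\hat J^\e(y^\e-y')|\leq C\|y^\e-y'\|_\infty$ by (\ref{hatJ}), and $\mE|\int_0^T\bar H\cdot\dif(y-y')|\leq C\|y-y'\|_\infty$. Let first $\e\to0$ and then $y'\to y$. Lemma \ref{aver} and the extended continuous mapping theorem show that, under $\tilde\mP^\e$,
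$$
\big(X^\e,\hat J^\e(y^\e),\cV^\e(X^\e)\big)\ \text{converges in law to}\ \Big(\bar X,\int_0^T\bar H_s\cdot\dif y_s,\cV(\bar X)\Big).
$$
This gives (\ref{limit}) and (\ref{U1}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1} (iii)]
By (\ref{loc}), (\ref{KS}) and the lower bound on $\fS$, the sum in (\ref{riem}) is at least
$$
c\sum_j\cE^\e_{t_j,t_{j+1}}(y^\e)-o(1)=c\,\cE^\e-o(1).
$$
Hence $\liminf\cV^\e(\bx^\e)/\cE^\e\geq c$ whenever $\bx^\e$ converges. By tightness of $X^\e$ and Proposition \ref{brack}, $\la M^\e\ra_T\to\infty$ in probability.

Write $\Lambda^\e_T[y^\e]=\exp\{M^\e_T+R^\e\}$. By (\ref{hatJ}) and (\ref{expM}), $\mE e^{-R^\e}\leq C$ for small $\e$. Novikov's criterion and H\"older's inequality give
$$
1=\Big(\mE e^{M^\e_T/3-\la M^\e\ra_T/18}\Big)^3\leq\rho^\e_T[y^\e](1)\;\mE e^{-R^\e}\;\mE e^{-\la M^\e\ra_T/6}.
$$
The last factor tends to $0$, so $\rho^\e_T[y^\e](1)\to\infty$.
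\end{proof}

\section{Proof of Theorem \ref{thm2}}\label{pf2}

Subsection \ref{s51} shows that (c) and (d) are equivalent. Subsection \ref{s52} links them to the filters, and Subsection \ref{s53} treats Brownian paths. We write $\cI_t(\xi)=\cI_t(y;\xi)$.

\subsection{Quadratic variation and area in terms of the periodogram}\label{s51}

Let $\mathcal K$ be the set of continuous functions $\kappa$ on $(0,\infty)$ with $(1+\w^2)\kappa(\w)$ bounded. Put $\kappa^\sharp(\theta)=\int_0^\infty\w^{i\theta}\kappa(\w)\dif\w$ for $\theta\in\mR$.

\begin{lemma}\label{taub}
Let $f$ be measurable on $(0,\infty)$ with $\sup_LL^{-1}\int_0^L|f|<\infty$. Let $\kappa_1,\dots,\kappa_J\in\mathcal K$ be such that the $\kappa_j^\sharp$ have no common zero. If, for a constant $a$,
$$
\int_0^\infty\kappa(\w)f(\w/\e)\dif\w\longrightarrow a\int_0^\infty\kappa(\w)\dif\w\qquad(\e\to0)
$$
holds for $\kappa=\kappa_1,\dots,\kappa_J$, then it holds for all $\kappa\in\mathcal K$.
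\end{lemma}

\begin{proof}
Wiener's second Tauberian theorem (\cite{W2}, \cite[Chapter II]{Ko}) concerns measures $\lambda$ on $\mR$ with $\sup_u|\lambda|([u,u+1])<\infty$ and continuous kernels $k$ with $\sum_{j\in\mathbb Z}\sup_{[j,j+1]}|k|<\infty$. It states that if $k*\lambda(u)\to a\int k$ as $u\to\infty$ for one kernel whose Fourier transform has no real zero, then this holds for every kernel. Take $\lambda(\dif u)=f(e^u)\dif u$ and $k_j(u)=e^{-u}\kappa_j(e^{-u})$. Apply the theorem to $k=\sum_jk_j*\overline{k_j(-\cdot)}$, whose Fourier transform is $\sum_j|\kappa_j^\sharp|^2>0$.
\end{proof}

Condition (c) at time $t$ is equivalent to
\begin{equation}\label{abel}
\int_0^\infty\kappa(\w)\cI_t(\w/\e)\dif\w\longrightarrow\Theta_t\int_0^\infty\kappa(\w)\dif\w\qquad\text{for all }\kappa\in\mathcal K.
\end{equation}
Indeed, under (c) the nonnegative matrix measures $\cI_t(\w/\e)\dif\w$ give to $[0,w]$ a mass that tends to $w\Theta_t$ and has norm at most $Cw$. This implies (\ref{abel}). Conversely, since $\cI_t\geq0$, we may squeeze $1_{[0,1]}$ between elements of $\mathcal K$.

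\begin{proposition}\label{cd}
Conditions (c) and (d) are equivalent. They imply that $\Theta_t=Q_t-i\pi\alpha_t$ is nondecreasing. If only $Q^\delta_t(y)\to Q_t$, then (\ref{abel}) holds with $\re\cI_t$ and $Q_t$ in place of $\cI_t$ and $\Theta_t$.
\end{proposition}

\begin{proof}
Put $\kappa_0(\w)=2\w^{-2}(1-\cos\w)$ and $\kappa_r(\w)=\w^{-1}(\sinc r\w-\sinc\w)$ for $r>0$. We claim that, as $\delta\to0$,
\begin{align}
Q^\delta_t(y)&=\frac1\pi\int_0^\infty\kappa_0(\w)\re\cI_t(\w/\delta)\dif\w+o(1),\label{Qf}\\
A^{r\delta}_t(y)-A^\delta_t(y)&=\frac1\pi\int_0^\infty\kappa_r(\w)\im\cI_t(\w/\delta)\dif\w+o(1).\label{Af}
\end{align}
Stopping $y$ at $t$ and extending the time integrals to $\mR$ changes the left sides by $o(1)$, because $y$ is continuous. After this change, (\ref{Qf}) is (\ref{pl}) with $r=r'=1$.

For (\ref{Af}), let $\ell(w)=(-1)\vee w\wedge1$. If $y$ is $C^1$ on $[0,t]$, Fubini's theorem gives for the stopped path
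$$
A^\delta_t=\frac12\int_0^t\!\!\int_0^t\ell\Big(\frac{v-u}\delta\Big)\dot y_u\dot y_v^*\,\dif u\dif v .
$$
Extend $\kappa_r$ to an odd function. By Fourier inversion,
$$
\ell(w/r)-\ell(w)=\frac1{\pi i}\int_\mR\kappa_r(\w)e^{i\w w}\dif\w .
$$
Together these give (\ref{Af}) without error term. The identity extends to continuous paths by (\ref{cs}) and Lemma \ref{planch}.

By the Appendix, $\kappa_0^\sharp$ has no zero, $\kappa_2^\sharp$ and $\kappa_3^\sharp$ have no common zero, $\kappa_0^\sharp(0)=\pi$ and $\kappa_r^\sharp(0)=-\log r$. So (\ref{abel}) implies (d), with $Q_t=\re\Theta_t$ and $\alpha_t=-\pi^{-1}\im\Theta_t$.

Conversely, let $Q^\delta_t(y)$ converge. Since $\kappa_0\geq c1_{[0,1]}$, the trace of (\ref{Qf}) shows that $L^{-1}\int_0^L\|\cI_t\|$ is bounded. Apply Lemma \ref{taub} with $\kappa_0$ to the entries of $\re\cI_t$. This proves the last assertion. Under (d), apply it also with $\kappa_2,\kappa_3$ to the entries of $\im\cI_t$. This gives (\ref{abel}).

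By (\ref{abel}), the constant sequence $y$ has the spectrum
\begin{equation}\label{flat}
\Xi_t(\phi)=\frac1{2\pi}\int_0^\infty\tr\big(\phi(\w)\Theta_t+\phi(-\w)\overline{\Theta_t}\big)\dif\w .
\end{equation}
For $v\in\mC^l$ and $a\in\mR$, the function $\phi(\w)=vv^*/(1+(\w-a)^2)$ equals $\hat K$ for $K=(1+a^2)e^{-(1-ia)r-(1+ia)r'}vv^*$. Hence $\Xi_t(\phi)\geq\Xi_s(\phi)$ for $s\leq t$, by (\ref{loc}). Letting $a\to\infty$ gives $v^*(\Theta_t-\Theta_s)v\geq0$.
\end{proof}

\subsection{The test model}\label{s52}

The stationary frozen process of the test model is complex Gaussian and rotation invariant, with $\mE[\zeta_r\overline{\zeta_0}]=e^{(-1+i)r}$ for $r\geq0$. Hence $\mE g_0(\zeta_0)=0$ and $\mE[g_0(\zeta_r)g_0(\zeta_0)]=0$. A rotation invariant complex Gaussian vector $\mathbf z$ with covariance $R$ satisfies
$$
\mE[\mathbf z\mathbf z^*e^{-|\mathbf z|^2}]=R(I+R)^{-1}/\det(I+R).
$$
With $\mathbf z=(\zeta_r,\zeta_0)$, $p_j=(j+1)4^{-j}$ and $\lambda_j=2j+1$, this gives for $r\geq0$
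$$
\mE\big[g_0(\zeta_r)\overline{g_0(\zeta_0)}\big]=\frac{e^{(-1+i)r}}{(1-e^{-2r}/4)^2}=\sum_{j\geq0}p_je^{(-\lambda_j+i)r}.
$$
The sensor $h_v=2\re(g_0v)$, $v\in\mC^l$, therefore has the spectral density
\begin{equation}\label{psi}
\fS_v(\w)=\psi(\w)vv^*+\psi(-\w)\overline{vv^*},\qquad\psi(\w)=\sum_{j\geq0}\frac{2p_j\lambda_j}{\lambda_j^2+(\w-1)^2}.
\end{equation}
Put $\psi_\pm(\w)=\psi(\w)\pm\psi(-\w)$. We show in the Appendix that neither $\psi_+^\sharp$ nor $\psi_-^\sharp$ has a zero.

\begin{proof}[Proof of Theorem \ref{thm2}]
{\bf Step 1.} We prove that (c) implies (a) and (\ref{U2}).

Apply Theorem \ref{thm1} (ii) with the spectrum (\ref{flat}). Omitting $(x,\bar\mu_s)$ and using $\fC(-r)=\fC(r)^*$, we have
$$
\frac1\pi\int_0^\infty\fS(\w)\dif\w=\lim_{a\downarrow0}\frac1\pi\int_\mR\frac{\fC(r)}{a+ir}\dif r=\fC(0)-\frac i\pi\fG .
$$
Since $\fS(\w)$ is Hermitian and $\fS(-\w)=\overline{\fS(\w)}$, it follows that
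$$
\Xi_t(\fS)=\tr\Big(\Big(\fC(0)-\frac i\pi\fG\Big)(Q_t-i\pi\alpha_t)\Big)=\fC(0):Q_t+\fG:\alpha_t .
$$
So (\ref{U1}) becomes (\ref{U2}).

{\bf Step 2.} We prove that (a) implies (b) and that (b) implies (c).

In the test model, $\rho^\e_t[y]$ gives the mass $1/|E|$ to $x=0$. Hence (a) implies (b).

Let $m^\e_t(v)$ be the total mass of the unnormalized filter with the sensor $h_v$, which does not involve the slow part. It equals the ratio of the masses that $\pi^\e_t[y]$ gives to $v\in E$ and to $0$. Under (b) it converges to a finite limit.

For $v=\mathbf u_j$, this filter uses only the $j$-th coordinate of $y$. Its scalar spectral density is $\psi_+\geq c(1+\w^2)^{-1}$. By Theorem \ref{thm1} (iii), each coordinate has bounded energy as $\e\to0$. Thus $\cE^\e_t(y)$ is bounded, and so is $L^{-1}\int_0^L\|\cI_t\|$.

Now apply Theorem \ref{thm1} (i) and (ii) along subsequences. Since $h_v$ has average zero, we get
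\begin{equation}\label{mass}
\log m^\e_t(v)=\frac1{2\pi}\int_\mR\psi(\w)\,v^*\big(\cI_t(\w/\e)-tI\big)v\,\dif\w+o(1),\qquad v\in E.
\end{equation}
The right side is bounded, so it converges. The values $v^*Av$, $v\in E$, determine a Hermitian matrix $A$. Therefore
$$
\int_\mR\psi(\w)\cI_t(\w/\e)\dif\w=\int_0^\infty\psi_+(\w)\re\cI_t(\w/\e)\dif\w+i\int_0^\infty\psi_-(\w)\im\cI_t(\w/\e)\dif\w
$$
converges. Apply Lemma \ref{taub} with $\psi_+$ to the real part and with $\psi_-$ to the imaginary part. This gives (\ref{abel}), hence (c). With Proposition \ref{cd}, part (i) is proved.

{\bf Step 3.} We prove (ii) and (iii).

If $\Theta_t=tI$ for all $t$, then $U=0$ in (\ref{U2}), and $\pi^\e_t[y]\to\bar\pi_t[y]$ in every admissible model. Conversely, suppose that this convergence holds in the test model. Then (b) holds and $m^\e_t(v)\to1$. By (\ref{mass}) and (\ref{abel}),
$$
\psi_+^\sharp(0)(\re\Theta_t-tI)+i\psi_-^\sharp(0)\im\Theta_t=0 .
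$$
Both coefficients are real and nonzero, so $\Theta_t=tI$.

In (iii), $\fS$ is real, symmetric and even, so $\Xi^\e_t(y;\fS)$ and $\cE^\e_t(y)$ involve only $\re\cI_t$. By Proposition \ref{cd}, the energy is bounded and $\Xi^\e_t(y;\fS)\to\fC(0):Q_t$. Theorem \ref{thm1} (i) and (ii) then show that every sequence has a subsequence with the stated limit.
\end{proof}

\subsection{Brownian observation paths}\label{s53}

\begin{proof}[Proof of Corollary \ref{cor}]
Fix $t$. The variables $D_t(V;\xi)$ are jointly Gaussian and centered, and $\mE\cI_t(V;\xi)=tI$. By Wick's formula, for $\xi,\xi'\geq0$ the covariances between the entries of $\cI_t(V;\xi)$ and $\cI_t(V;\xi')$ are $O((1+|\xi-\xi'|)^{-2})$. So $L^{-1}\int_0^L\cI_t(V;\xi)\dif\xi$ has variance $O(1/L)$. It converges almost surely to $tI$ along $L=j^2$, and then along all $L$ because the integral is monotone in $L$.

This holds simultaneously for $t=T$ and all rational $t$. At these times $\cE^\e_t(V)\to lt/2$ by (\ref{abel}), and by approximate monotonicity the same is true at all times. Then (\ref{equi}) with $\phi=1_{[0,1]}vv^*$ gives $\Theta_t=tI$ for all $t$. By Proposition \ref{cd}, $V$ satisfies (\ref{white}) almost surely.

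Fix a sample point where $V$ satisfies (\ref{white}). The paths $Y^\e-V$ have Lipschitz constant at most $\sup|h|$. Hence every sequence $\e\to0$ has a subsequence along which $Y^\e$ converges to some $y\in\cY$. By Lemma \ref{planch} and (\ref{cs}), $(Y^\e)$ has the same spectrum as $V$, so $U=0$. Theorem \ref{thm1} (ii) gives $\pi^\e_t[Y^\e]\to\bar\pi_t[y]$, and Lemma \ref{wellposed} gives $\bar\pi_t[Y^\e]\to\bar\pi_t[y]$.
\end{proof}

\section{An example}\label{exam}

We feed several kinds of data to one model.

\begin{example}
Let $n=1$ and $m=l=2$, and identify $\mR^2$ with $\mC$. Take any $b_1,\s_1$ satisfying $(\mathbf H_{b_1,\s_1})$. With $\mathsf m(\mu)=\int\tanh u\,\mu(\dif u)$, let
$$
b_2(\mu,z)=(-1+i)(z-\mathsf m(\mu)),\qquad\s_2=I,\qquad h(x,\mu,z)=h_0(x)+f(x)g_0(z-\mathsf m(\mu)),
$$
where $h_0\in C_b^\infty(\mR,\mR^2)$ and $f\in C_b^\infty(\mR)$. This model is admissible and $\bar h=h_0$, so the averaged filter does not depend on $f$. From Subsection \ref{s52} with $v=\frac12(1,-i)$ we find
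$$
\tr\fC(x,\mu,0)=\frac{16}9f(x)^2,\qquad\fG^{21}(x,\mu)=\vartheta f(x)^2,\qquad\vartheta:=\sum_{j\geq0}p_j\arctan\frac1{\lambda_j}>0 .
$$
In each case below, almost surely,
$$
U_t=\mathsf a\int_0^tf(\bar X_s)^2\dif s\qquad\text{with a constant }\mathsf a\neq0 .
$$
By Remark \ref{real}, the limit filter then differs from the averaged one at some time, unless $f^2$ is constant on the support of $\bar\mu_t$ for every $t<T$.

$(i)$ \emph{A wrong noise level.} For $y=\varsigma V$ with $\varsigma^2\neq1$ we have $\Theta_t=\varsigma^2tI$, so $\mathsf a=\frac89(\varsigma^2-1)$. A path that is H\"older continuous of order greater than $\frac12$ has $\Theta=0$, and $\mathsf a=-\frac89$.

$(ii)$ \emph{Smoothed data.} For $\tau>0$, let $y^\e_t=(\tau\e)^{-1}\int_{t-\tau\e}^tV_s\dif s$. Then $y^\e\to V$ uniformly, and
$$
|D_t(y^\e;\w/\e)-\tau^{-1}e_\tau(-\w)D_t(V;\w/\e)|\leq\osc(V,\tau\e).
$$
So $(y^\e)$ has the spectrum $\Xi_t(\phi)=\frac t{2\pi}\int_\mR\sinc^2(\tau\w/2)\tr\phi(\w)\dif\w$, and
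$$
\mathsf a=-\frac1{4\pi}\int_\mR\big(1-\sinc^2(\tau\w/2)\big)\psi(\w)\dif\w<0 .
$$

$(iii)$ \emph{The right quadratic variation and the wrong area.} Let $\mathsf w$ be a white noise on $\mR$, and let $\mathcal H$ be the Hilbert transform, the real isometry of $L^2(\mR)$ with Fourier multiplier $-i\,\mathrm{sgn}$. Let $y$ be the continuous version of
$$
y_t=\big(\mathsf w(1_{[0,t]}),\ \mathsf w(\mathcal H1_{[0,t]})\big).
$$
This is one of the vector fractional Brownian motions of \cite{LPS}, and each coordinate is a standard Brownian motion.

For $\varphi_\xi(s)=e^{-i\xi s}1_{[0,t]}(s)$ and $\xi>0$, Plancherel's theorem gives $\|\mathcal H\varphi_\xi-i\varphi_\xi\|_{L^2}^2\leq C/\xi$. The coordinates $D^1,D^2$ of $D_t(y;\xi)$ thus satisfy $\mE\int_1^\infty\xi^{-1}|D^2-iD^1|^2\dif\xi<\infty$. By Kronecker's lemma, $L^{-1}\int_0^L|D^2-iD^1|^2\dif\xi\to0$ almost surely. Passing from rational times to all times as in Subsection \ref{s53}, we obtain
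$$
\Theta_t=t\begin{pmatrix}1&-i\\ i&1\end{pmatrix},\qquad Q_t=tI,\qquad\alpha^{21}_t=-\frac t\pi .
$$
Hence $\mathsf a=-\vartheta/\pi$. The second condition in (\ref{white}) therefore cannot be dropped.
\end{example}

\section{Appendix}\label{app}

This section contains the two computations used above.

\medskip\noindent{\bf Proof of (\ref{KS}).}
Fix $(s,x)$, drop the parameter $\bar\mu_s$, and let $g=h-\bar h$. Put $u_L=\int_0^Le^{i\w r}P_rg\,\dif r$ and $u=u_\infty$. Since $P_r\cL_0g=\partial_rP_rg$, integration by parts and Lemma \ref{decay} give $u=-\int_0^\infty e_r(\w)P_r\cL_0g\,\dif r$. Therefore
$$
\hat K^{jk}(\w)=\nu\big(\overline{\s_2^*\nabla u^j}\cdot\s_2^*\nabla u^k\big),
$$
where the dot product is bilinear. The function $u_L$ is $C^2$ with derivatives of polynomial growth, and $\cL_0u_L=e^{i\w L}P_Lg-g-i\w u_L$. Expand the identity $\nu(\cL_0(\overline{u_L^j}u_L^k))=0$. The terms containing $i\w$ cancel. Letting $L\to\infty$, we obtain
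$$
\hat K^{jk}(\w)=\nu\big(\overline{u^j}g^k+g^ju^k\big)=\int_0^\infty\big(e^{-i\w r}\fC^{jk}(r)+e^{i\w r}\fC^{jk}(-r)\big)\dif r=\fS^{jk}(\w).
$$

\medskip\noindent{\bf The Mellin transforms of Section \ref{pf2}.}
The classical Mellin transforms of $\sin\w$ and $1-\cos\w$ give, for $\theta\neq0$,
$$
\kappa_0^\sharp(\theta)=-2i\,\Gamma(i\theta-1)\sinh\frac{\pi\theta}2,\qquad\kappa_r^\sharp(\theta)=(1-r^{-i\theta})\,\Gamma(i\theta-1)\cosh\frac{\pi\theta}2 .
$$
The limits at $\theta=0$ are $\pi$ and $-\log r$. The Gamma function has no zero and $\log2/\log3$ is irrational. So $\kappa_0^\sharp$ has no zero, and $\kappa_2^\sharp,\kappa_3^\sharp$ have no common zero.

Next, write $\lambda_j+i=R_je^{i\varphi_j}$, so that $\varphi_j=\arctan(1/\lambda_j)$ is positive and decreasing in $j$. We use the formula
$$
\int_0^\infty\frac{x^{i\theta}\,\dif x}{x^2+2x\cos\varphi+1}=\frac{\pi\sinh(\theta\varphi)}{\sin\varphi\,\sinh(\pi\theta)},\qquad0<\varphi<\pi,
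$$
with $\varphi=\frac\pi2\pm\varphi_j$. Applied to (\ref{psi}) it gives, with the obvious limit at $\theta=0$,
$$
\psi_+^\sharp(\theta)=2\pi\sum_{j\geq0}p_jR_j^{i\theta}\frac{\cosh(\theta\varphi_j)}{\cosh(\pi\theta/2)},\qquad
\psi_-^\sharp(\theta)=2\pi\sum_{j\geq0}p_jR_j^{i\theta}\frac{\sinh(\theta\varphi_j)}{\sinh(\pi\theta/2)} .
$$
In both sums the fractions are positive and nonincreasing in $j$. Since $p_0=1>\frac79=\sum_{j\geq1}p_j$, the first term is larger in modulus than all the others together. Hence neither sum vanishes.

\end{document}
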